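# Sharp Slicing Thresholds for Covariate Information Screening in Regressions With Gaussian Errors

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Screening by the *covariate information number* (CIN) replaces a continuous response with $L$ slices, and its sure screening theory concerns the sliced response. We determine how much of the original CIN survives in the worst case, over regressions with standard Gaussian errors whose regression function is bounded and has a bounded derivative in the screened covariate. Let the CIN be at least $t\to0$, put $N=\log(1/t)/\log\log(1/t)$, and fix $\delta\in(0,1)$. With at most $(1-\delta)N$ slices at any prescribed quantiles, the sliced CIN can vanish. With at least $(1+\delta)N$ equal-frequency slices, we find the exact exponent of the surviving fraction, which passes from zero to one at $\log L\sim2N$. Slices at equally spaced normal scores keep a constant fraction with $L=O(N)$. If the regression function is bounded only in mean square, the equal-frequency threshold becomes $t^{-3/2+o(1)}$. For covariates on an interval with smooth effects, and inactive covariates independent of the response, we deduce the exact sure screening exponents for procedures that use these slices.

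**KEYWORDS:** Fisher information; Minimax lower bound; Slicing; Sure independence screening; Ultrahigh dimension

## 1. Introduction

Feature screening (Fan and Lv 2008) ranks $p\gg n$ covariates by a marginal utility and keeps the leading few. Nandy, Chiaromonte, and Li (2022) proposed as a utility the *covariate information number* (CIN), the average Fisher information that the response carries about a covariate. Their procedure, CIS, cuts a continuous response into $L$ slices of equal frequency. They proved sure screening for finite $L$, recommended $L=3$ to $8$, and raised the possibility of letting $L$ diverge.

Their theorem is about the sliced response, so its minimum signal condition refers to the CIN *after* slicing. Whether a condition on the CIN of the actual response would suffice depends on how much information slicing can destroy.

In this article, we answer that question for regressions with Gaussian errors, a bounded regression function, and a bounded derivative in the screened covariate. Suppose that active covariates have CIN at least $n^{-\kappa}$ and that $\log p\approx n^{\xi}$. Under the smoothness and sparsity conditions of Section 3, we obtain three conclusions.

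(a) With at most $(1-\delta)\kappa\log n/\log\log n$ slices, each of probability $n^{-o(1)}$, no procedure has the sure screening property, however small $\kappa$ and $\xi$ are.

(b) With at least $(1+\delta)\kappa\log n/\log\log n$ but polylogarithmically many equal-frequency slices, the boundary is $2\kappa+\xi=1$.

(c) With the same number of slices placed at equally spaced normal scores, the boundary is $\kappa+\xi=1$, the same as without slicing.

Slicing has mostly been studied for a fixed distribution, both in inverse regression (Hsing and Carroll 1992; Li and Zhu 2007) and in work on the Fisher information of grouped data (Pötzelberger and Felsenstein 1993). Mai and Zou (2015) showed that, under a continuity condition, sufficiently fine slicing detects any fixed dependence, and they recommended at most $\lceil\log n\rceil$ slices for screening. Lin, Zhao, and Liu (2018) controlled the relative loss from slicing through an assumption called *sliced stability*. Huang, Tian, and Lin (2023) verified a weak form of it, with a number of slices that depends on the distribution. These results do not determine the worst-case number of slices at a given signal strength.

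The closest work in method is that of Jung and Gao (2026), who compared total variation and Hellinger distances between Gaussian mixtures. They truncate at a degree of order $\log(1/t)/\log\log(1/t)$, apply weighted polynomial inequalities, and build an example from a monomial. We follow the same general strategy for a different quantity. Their upper and lower exponents differ by a constant factor. Ours match, because we can realize any polynomial exactly, up to a positive factor of moderate growth, in a regression model. Our Lemma S1 is a computation in classical weighted potential theory (Saff and Totik 1997); for bounds of this kind on a fixed set, see Beauchard, Jaming, and Pravda-Starov (2018).

Section 2 gives the population results, Section 3 the screening boundary, and Section 4 some closing remarks. All proofs are in the supplementary materials that follow, whose sections carry the prefix "S".

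## 2. CIN of a Sliced Response

### 2.1. Setup

Fix $M,B>0$ and a density $f_X$ for the covariate $X$. Let $\mathcal M$ be the class of models

$$Y=G(X,W)+\varepsilon,\qquad |G|\le M,\qquad|\partial_xG|\le B,\tag{1}$$

where $X$, $W$, and $\varepsilon\sim N(0,1)$ are independent and $G$ is continuously differentiable in $x$. The arbitrary random element $W$ collects other covariates and unobserved effects. Write $F(y|x)$ and $f(y|x)$ for the conditional distribution function and density of $Y$. The CIN is

$$\omega=E\,\mathbb F_X,\qquad \mathbb F_x=\int\frac{\{\partial_xf(y|x)\}^2}{f(y|x)}\,dy .$$

CIS divides $\omega$ by the density information of $X$. This constant does not depend on the slicing, so we omit it.

A *scheme* $\mathcal S$ is a list of levels $0=\tau_0<\tau_1<\dots<\tau_L=1$. Its cut points are $y_s=F_Y^{-1}(\tau_s)$. Put $\pi_s=\tau_s-\tau_{s-1}$ and $\pi_s(x)=F(y_s|x)-F(y_{s-1}|x)$. The CIN of the sliced response is

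$$\omega^{\mathcal S}=E\,\mathbb F^{\mathcal S}_X\le\omega,\qquad \mathbb F^{\mathcal S}_x=\sum_{s=1}^L\frac{\pi_s'(x)^2}{\pi_s(x)} .$$

We study the worst-case *retained fraction*

$$R(t,\mathcal S)=\inf\{\omega^{\mathcal S}/\omega:\ \text{models in }\mathcal M\text{ with }\omega\ge t\}.$$

Throughout, $t\to0$, the number $L\ge2$ may depend on $t$, $\delta\in(0,1)$ is fixed, and

$$N=\frac{\log(1/t)}{\log\log(1/t)} .$$

### 2.2. Equal-Frequency Slices

Let $\mathcal E_L$ be the scheme $\tau_s=s/L$ used by CIS. Define

$$\Psi(a)=\operatorname{arccosh}(1/a)-\sqrt{1-a^2}\quad(0<a\le1),\qquad\Psi(a)=0\quad(a>1).$$

**Theorem 2.1 (Retained fraction).**

(i) If $L\le(1-\delta)N$, then for small $t$ every scheme $\mathcal S$ with $L$ slices has $R(t,\mathcal S)=0$.

(ii) If $L\ge(1+\delta)N$, then
$$\log\frac1{R(t,\mathcal E_L)}=(1+o(1))\,N\,\Psi\!\left(\frac{\log L}{2N}\right)+o(N).\tag{2}$$
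The inequality "$\ge$" in (2) holds for every $L\ge2$. It also holds for every scheme whose interior levels lie in $[1/L,1-1/L]$, however many there are.

(iii) $R(t,\mathcal E_L)\to0$ if $\log L\le(2-\delta)N$, and $R(t,\mathcal E_L)\to1$ if $\log L\ge(2+\delta)N$.

Neither the thresholds nor $\Psi$ depend on $M$, $B$, or $f_X$. Since $\Psi(a)=\max\{\log(1/a),0\}+O(1)$, formula (2) gives

$$R(t,\mathcal E_L)=t^{1-\lambda+o(1)}\quad\text{if}\quad L\ge(1+\delta)N,\quad\frac{\log\log L}{\log\log(1/t)}\to\lambda\in[0,1].\tag{3}$$

Thus polylogarithmically many equal-frequency slices can reduce a signal $t$ to $t^{2+o(1)}$. The reason is that the information in a weak signal can sit as far out as $|y|\approx2\sqrt N$, while the cut points stop near $\sqrt{2\log L}$.

### 2.3. Normal-Score Slices

This explanation suggests moving the cut points outward. For $L\ge3$, let $\mathcal N_L$ have levels $\tau_s=\Phi(z_s)$, where $z_1,\dots,z_{L-1}$ are equally spaced from $-3\sqrt N$ to $3\sqrt N$. Like $\mathcal E_L$, it can be implemented from the ranks of the responses.

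**Theorem 2.2 (Normal-score slices).** There is a constant $C$ for which the following hold.

(i) If $L\ge(1+\delta)N$, then $R(t,\mathcal N_L)\ge e^{-CN}=t^{o(1)}$ for small $t$.

(ii) $R(t,\mathcal N_L)\ge1-C(N/L)^2-o(1)$.

Together with Theorem 2.1, this shows that the least number of slices retaining half of the CIN has order $N$. Equal-frequency slicing needs $e^{(2+o(1))N}$, which is exponentially more.

### 2.4. Unbounded Regression Functions

Define $R_2$ in the same way as $R$, with the condition $|G|\le M$ in (1) weakened to $E\,G^2\le M^2$. Up to centering, this bounds only the signal-to-noise ratio.

**Theorem 2.3 (Bounded signal-to-noise ratio).** $R_2(t,\mathcal E_L)\to0$ if $L\le t^{-3/2+\delta}$, and $R_2(t,\mathcal E_L)\to1$ if $L\ge t^{-3/2-\delta}$.

## 3. Sure Screening With a Sliced Response

### 3.1. Assumptions and Regularity Conditions

We observe $n$ independent copies of $(X_1,\dots,X_p,Y)$. Fix $\kappa>0$ and $\xi\in(0,1)$. Let $t=n^{-\kappa}$, $\log p=n^{\xi+o(1)}$, and $d=\lfloor n/\log n\rfloor$. Then $N\sim\kappa\log n/\log\log n$.

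C1. Each pair $(X_j,Y)$ follows a model in $\mathcal M$, where $f_X$ is a continuous positive density on $[0,1]$.

C2. For fixed constants $B_m\ge1$, the conditional distribution functions satisfy $|\partial_x^mF_j(y|x)|\le B_m$ for all $m\ge1$, $j$, $y$, and $x\in[0,1]$.

C3. There is a set $\mathcal A$ with $|\mathcal A|\le d$ such that the unsliced CIN satisfies $\omega_j\ge t$ for $j\in\mathcal A$, and $X_j$ is independent of $Y$ for $j\notin\mathcal A$.

We consider schemes with $\min_s\pi_s=n^{-o(1)}$. These include $\mathcal E_L$ and $\mathcal N_L$ whenever $L=n^{o(1)}$. As in practice, the sample is cut at the order statistics $\widehat y_s=Y_{(\lceil n\tau_s\rceil)}$. A *sliced screen* is any rule that maps all the covariates and the slice labels to a set $\widehat{\mathcal A}$ of at most $d$ indices. CIS is one such rule.

Sure screening is *possible* if some sliced screen has $\inf P(\mathcal A\subset\widehat{\mathcal A})\to1$, where the infimum is over the laws satisfying C1–C3. It is *impossible* if this infimum tends to $0$ for every sliced screen.

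### 3.2. The Boundary

**Theorem 3.1 (Sure screening boundary).** In the setting of Section 3.1:

(i) If $L\le(1-\delta)N$, sure screening is impossible for every scheme, $\kappa$, and $\xi$.

(ii) Let $L\ge(1+\delta)N$ and $\log\log L/\log\log n\to\lambda\in[0,1]$. With $\mathcal E_L$, sure screening is possible if $(2-\lambda)\kappa+\xi<1$ and impossible if $(2-\lambda)\kappa+\xi>1$.

(iii) Let $L\ge(1+\delta)N$. With $\mathcal N_L$, sure screening is possible if $\kappa+\xi<1$. If $\kappa+\xi>1$, it is impossible even for rules that see the unsliced responses.

Part (i) is consistent with Theorem 2.2 of Nandy, Chiaromonte, and Li (2022). It shows that, for bounded $L$, their signal condition cannot be transferred to the unsliced CIN, whichever estimator is used. The examples are regular: within each slice, the covariate density is $f_X$ times a smooth factor between $1/2$ and $3/2$.

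Fusing several equal-frequency schemes does not help. The common refinement of $\mathcal E_2,\dots,\mathcal E_{\lceil\log n\rceil}$ is covered by the last sentence of Theorem 2.1(ii). The proof in Section S6 therefore shows that it fails when $2\kappa+\xi>1$.

## 4. Concluding Remarks

In the worst case over (1), both the number and the placement of the slices affect the sure screening exponent. The negative results extend to any larger class of distributions, including model-free ones. The positive results use Gaussian errors.

The positive parts of Theorem 3.1 also use smoothness of all orders, which separates the cost of slicing from the cost of smoothing in $x$. They are attained by a Kolmogorov-type statistic, and we do not claim them for the kernel estimator in CIS. Finally, $N$ grows slowly, so our results do not prescribe a value of $L$ for samples of a few hundred.

## Supplementary Materials

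The letters $c,C$ denote positive constants that may change between lines. They may depend on $M$, $B$, $f_X$, and fixed parameters such as $\delta$ and $\eta$. The standard normal density is $\phi$.

### S1. Weighted Polynomials

For $k\ge1$, let $\mathcal P_k$ consist of the functions $\chi(y)=P(y)e^{-y^2/4}$ with $P$ a real polynomial of degree at most $k$. Write $[g]_r=\max_{|y|\le r}|g(y)|$.

**Lemma S1.** Let $\chi\in\mathcal P_k$, $1\le r\le2\sqrt k$, and $a=r^2/(4k)$.

(a) $\|\chi\|_\infty\le e^{k\Psi(a)/2}[\chi]_r$.

(b) $[\chi']_r\le Ck^2[\chi]_r$.

(c) $|\chi(y)|\le[\chi]_{2\sqrt k}\exp\{-(|y|-2\sqrt k)^2/4\}$ for $|y|\ge2\sqrt k$.

(d) For fixed $a\in(0,1)$ and $k\to\infty$, there are monic $P$ of degree $k$ with $\|\chi\|_\infty\ge e^{k\Psi(a)/2-o(k)}[\chi]_r$.

*Proof.* Write $y=r(\zeta+\zeta^{-1})/2$ with $|\zeta|\ge1$. The function $P(y)\zeta^{-k}\exp\{-r^2(1+\zeta^{-2})/8\}$ is holomorphic outside the unit disk, including at infinity. Its modulus on the unit circle is $|\chi(y)|$. The maximum principle gives, for complex $y$,

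$$|\chi(y)|\le[\chi]_r\,|\zeta|^k\exp\{-\tfrac{ka}4\operatorname{Re}(\zeta^2-\zeta^{-2})\}.\tag{4}$$

At $y=\pm r\cosh\sigma$ with $\sigma\ge0$, the factor multiplying $[\chi]_r$ is $\exp\{k(\sigma-\frac a2\sinh2\sigma)\}$. It is largest when $\cosh2\sigma=1/a$, which gives (a). For $a=1$, differentiation shows that $\sigma-\frac12\sinh2\sigma\le-(\cosh\sigma-1)^2$, which gives (c).

For $|\zeta|\le1+1/k$, the right side of (4) is at most $C[\chi]_r$. The corresponding ellipse contains the $ck^{-2}$-neighborhood of $[-r,r]$, so Cauchy's estimate gives (b).

For (d), let $\mu$ have density $(1-a\cos2\vartheta)/\pi$ on $[0,\pi]$. Let $\vartheta_i$ be its $i/(k+1)$ quantile, and take $P(y)=\prod_{i=1}^k(y-r\cos\vartheta_i)$. For real $v$,

$$k^{-1}\log|\chi(rv)|-\log r=k^{-1}\sum_i\log|v-\cos\vartheta_i|-av^2.\tag{5}$$

With $v=(\zeta+\zeta^{-1})/2$, we have the Fourier expansion
$$\log|v-\cos\vartheta|=\log(|\zeta|/2)-2\sum_{m\ge1}m^{-1}\operatorname{Re}(\zeta^{-m})\cos m\vartheta .$$
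It follows that
$$\int\log|v-\cos\vartheta|\,d\mu-av^2=\log(|\zeta|/2)+\tfrac a2\operatorname{Re}\zeta^{-2}-av^2 .$$
This equals $c_0=-\log2-a/2$ on $[-1,1]$. It equals $c_0+\Psi(a)/2$ at the point $v=\cosh\sigma>1$ with $\cosh2\sigma=1/a$.

The empirical law of the $\vartheta_i$ converges weakly to $\mu$, so (5) converges to $c_0+\Psi(a)/2$ at that point. Along any convergent sequence $v_k$ in $[-1,1]$, the upper limit of (5) is at most $c_0$. To see this, truncate the logarithm from below, pass to the limit, and remove the truncation. Compactness now gives (d). ∎

**Lemma S2.** Let $w>0$ be continuously differentiable, with $|w'|\le Mw$ and $\phi(M)\le w(0)\le1$. Put $\|g\|_w^2=\int g^2/w$. For $\chi\in\mathcal P_k$ and $v\ge0$:

(a) $e^{-C\sqrt k}\|\chi\|_\infty\le\|\chi\|_w\le e^{C\sqrt k}\|\chi\|_\infty$.

(b) $\int_{|y|>2\sqrt k+v}\chi^2/w\le e^{C\sqrt k-v^2/4}\|\chi\|_w^2$.

(c) $\|\chi'\|_w\le C\sqrt k\,\|\chi\|_w$.

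*Proof.* We have $ce^{-M|y|}\le w(y)\le e^{M|y|}$. By Lemma S1(b,c), $|\chi|\ge\|\chi\|_\infty/2$ on a subinterval of $[-2\sqrt k,2\sqrt k]$ of length $ck^{-2}$. This gives the lower bound in (a). Integrating Lemma S1(c) gives the upper bound in (a), and also (b).

For (c), let $\chi\ne0$, $b_i=\|\chi^{(i)}\|_w>0$, and $m=\lceil\sqrt k\rceil$. The space $\mathcal P_k$ is spanned by the eigenfunctions of $-d^2/dy^2+y^2/4$ with eigenvalues at most $k+1/2$. Hence $\|\chi'\|_2^2\le(k+1/2)\|\chi\|_2^2$. Also $\chi'\in\mathcal P_{k+1}$. Iterating, and using (a) for both $w$ and the weight $1$, we get
$$b_m\le e^{C\sqrt k}(k+m)^{m/2}b_0\le(C\sqrt k)^mb_0 .$$
So $b_i/b_{i-1}\le C\sqrt k$ for some $i\le m$.

Integration by parts gives $b_j^2\le b_{j-1}(b_{j+1}+Mb_j)$, that is, $b_j/b_{j-1}\le b_{j+1}/b_j+M$. Therefore $b_1/b_0\le C\sqrt k+mM$. ∎

### S2. Lower Bounds on the Sliced Information

Fix a model in $\mathcal M$ and a value $x$, and write $G=G(x,W)$. Then $f(y|x)=e^{-y^2/2}w(y)$ and $\partial_xF(y|x)=e^{-y^2/2}Q(y)$, where
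$$w(y)=E[\phi(G)e^{yG}],\qquad Q(y)=-E[\partial_xG\,\phi(G)e^{yG}].$$
The weight $w$ satisfies the conditions of Lemma S2, and $|Q^{(j)}(y)|\le BM^je^{M|y|}$. We also have

$$ce^{-y^2/2-M|y|}\le f(y|x),\,f_Y(y)\le1,\qquad|y_s-\Phi^{-1}(\tau_s)|\le M.\tag{6}$$

Merging slices cannot increase Fisher information. Chernoff's bound gives $F(y|x)\{1-F(y|x)\}\le e^{-y^2/2+M|y|}$. So every finite cut point satisfies

$$\mathbb F_x\ge\mathbb F^{\mathcal S}_x\ge\frac{\{\partial_xF(y_s|x)\}^2}{F(y_s|x)\{1-F(y_s|x)\}}\ge Q(y_s)^2e^{-y_s^2/2-M|y_s|}.\tag{7}$$

With the score $S(y)=\partial_x\log f(y|x)$, the loss from slicing is

$$\mathbb F_x-\mathbb F_x^{\mathcal S}=\sum_s\min_{z\in\mathbb R}\int_{y_{s-1}}^{y_s}\{S(y)-z\}^2f(y|x)\,dy.\tag{8}$$

**Lemma S3.** Fix $\eta\in(0,1)$ and $c_1>0$, and let $k=\lceil(1+\eta)N\rceil$. The following hold for small $t$, uniformly over models and values $x$ with $\mathbb F_x\ge t/N$.

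(a) If $1\le r\le4\sqrt k$ and $[-r,r]$ contains $k$ cut points at mutual distances at least $c_1r/k$, then $\mathbb F_x^{\mathcal S}\ge\{r^2/(Ck)\}^k\,\mathbb F_x$.

(b) If $1\le r\le2\sqrt k$ and every slice meeting $[-r,r]$ has length at most $k^{-3}$, then $\mathbb F_x^{\mathcal S}\ge\exp\{-k\Psi(r^2/(4k))-C\sqrt k\}\,\mathbb F_x$.

(c) If $r=(2+\eta)\sqrt k$ and every slice meeting $[-r,r]$ has length at most $\Delta\le k^{-1/2}$, then $\mathbb F_x^{\mathcal S}\ge\{1-Ck\Delta^2-o(1)\}\,\mathbb F_x$.

*Proof.* Since $k\log k=(1+\eta+o(1))\log(1/t)$, for every fixed $C$ we have
$$C^kk^{-k/2}=o(\mathbb F_x^{1/2}).\tag{9}$$
Let $P$ be the Taylor polynomial of $Q$ at $0$ of degree $k-1$, and let $\chi=Pe^{-y^2/4}$. For a function $g$, put $\psi_g=(g'-yg)e^{-y^2/4}$. Then $\mathbb F_x=\|\psi_Q\|_w^2$ and $\psi_P=\chi'-y\chi/2\in\mathcal P_k$.

The $j$th Taylor coefficient of $Q$ is at most $BM^j/j!$ in absolute value, and $\|y^je^{-y^2/4}\|_w\le C^{j+1}\sqrt{j!}$. Summing over $j\ge k$ gives

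$$\|\psi_{Q-P}\|_w+\|\psi_{Q-P}'\|_w\le C^kk^{-k/2},\qquad[Q-P]_r\le(Cr/k)^k\quad(r\le4\sqrt k).\tag{10}$$

By (9), (10), Lemma S2(a), and Lemma S1(b,c),

$$\mathbb F_x^{1/2}=(1+o(1))\|\psi_P\|_w\le e^{C\sqrt k}[\chi]_{2\sqrt k}.\tag{11}$$

(a) Lagrange interpolation at the $k$ cut points gives
$$[P]_{2\sqrt k}\le\max|P(y_s)|\sum_{i=0}^{k-1}\frac{(6\sqrt k)^{k-1}}{(c_1r/k)^{k-1}\,i!\,(k-1-i)!}\le\Big(\frac{C\sqrt k}r\Big)^k\max|P(y_s)| .$$
By (11), one of these points has $|P(y_s)|\ge\{r/(C\sqrt k)\}^k\mathbb F_x^{1/2}$. By (9) and (10), $[Q-P]_r$ is negligible compared with this bound. Now apply (7), using $r^2/2+Mr\le Ck$.

(b) Put $a=r^2/(4k)$. By Lemma S1(a,b) and (11), some cut point in $[-r,r]$ has
$$|\chi(y_s)|\ge[\chi]_r/2\ge e^{-k\Psi(a)/2-C\sqrt k}\,\mathbb F_x^{1/2}.$$
Since $\Psi(a)\le\log(2/a)$, the right side is at least $\{r/(C\sqrt k)\}^k\mathbb F_x^{1/2}$. So $[Q-P]_r$ is again negligible, and (7) gives the claim.

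(c) By Lemma S2(b), (9), and (10), the slices that miss $[-r,r]$ contribute at most $\int_{|y|>r}\psi_Q^2/w=o(\mathbb F_x)$ to (8). On each remaining slice $|\partial_y\log f|\le C\sqrt k$, so $f$ varies there by a bounded factor. By Poincaré's inequality on an interval, these slices contribute at most $C\Delta^2\int_{|y|\le r+1}S'^2f$. Finally,
$$S'\sqrt f=\{\psi_Q'+(y/2-w'/w)\psi_Q\}/\sqrt w ,$$
so the last integral is at most $Ck\,\mathbb F_x$ by Lemma S2(c), (9), and (10). ∎

If $\omega\ge t$, the values $x$ with $\mathbb F_x<t/N$ contribute at most $\omega/N$ to $\omega$. Hence each factor in Lemma S3, multiplied by $1-1/N$, is a lower bound for $\omega^{\mathcal S}/\omega$.

### S3. Construction of the Examples

Let $F_0$ and $f_0$ be the distribution function and density of $U+\varepsilon$, with $U$ uniform on $[-M,M]$. Put $u(x)=(\sin x-E\sin X)/2$. Then $Eu(X)=0$, $|u|\le1$, and $Eu'(X)^2>0$.

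**Lemma S4.** Let $P$ be a monic real polynomial of degree $k\ge1$, and let $\chi=Pe^{-y^2/4}$. There is a model in $\mathcal M$ with
$$F(y|x)=F_0(y)+u(x)H(y),\qquad H(y)=\alpha P(y)\beta(y)e^{-y^2/2},$$
where $\alpha>0$, $1\le\beta(y)\le e^{M|y|}$, $|\beta'|\le M\beta$, and $|H'|\le f_0/2$. It satisfies
$$\omega\ge(Ck)^{-k}\qquad\text{and}\qquad\omega\ge e^{-C\sqrt k}\alpha^2\|\chi\|_\infty^2 .$$

*Proof.* Fix an even $C^\infty$ density supported in $(-M/2,M/2)$. Let $b$ be its convolution with $k$ copies of the uniform law on $[-M/(2k),M/(2k)]$. Then $\beta(y)=\int e^{y\theta}b(\theta)\,d\theta$ has the stated properties. With $z_1,\dots,z_k$ the complex zeros of $P$, set
$$\alpha=c\prod_{i=1}^k(2k/M+|z_i|)^{-1},\qquad A(\theta)=\frac{\alpha}{\phi(\theta)}\,P\Big(-\frac d{d\theta}\Big)b(\theta).$$
Let each factor $-d/d\theta-z_i$ act on its own uniform law. It produces a measure of total variation at most $2k/M+|z_i|$. Thus a small $c$, independent of $P$ and $k$, ensures $|A'|\le1/(4M)$ and $|A|\le B/(2M)$.

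Let $W$ be uniform on $(0,1)$. Let $G(x,\cdot)$ be the quantile function of the density $1/(2M)+u(x)A'(\theta)$ on $[-M,M]$. This density is at least $1/(4M)$, so implicit differentiation gives $|\partial_xG|\le4M|u'|\,\|A\|_\infty\le B$.

The resulting model has $F(y|x)=F_0(y)+u(x)H(y)$ with $H=A*\phi$, so $|H'|\le f_0/2$. Integration by parts gives the formula for $H$.

Applying (7) with a single cut at an arbitrary point $y$ gives
$$\omega\ge c\,\alpha^2\chi(y)^2e^{-M|y|}.$$
The second bound on $\omega$ follows because $|\chi|$ attains its maximum in $[-2\sqrt k,2\sqrt k]$.

For the first bound, note that for any complex $z$, the average of $\log|y-z|$ over $y\in[0,\sqrt k]$ is at least $\log\{c(\sqrt k+|z|)\}$. Indeed, it is always at least $\log\{\sqrt k/(2e)\}$, and it is at least $\log(|z|/2)$ when $|z|\ge2\sqrt k$. Hence $\alpha|P(y)|\ge(c/\sqrt k)^k$ at some $y\in[0,\sqrt k]$, which gives $\omega\ge(Ck)^{-k}$. ∎

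In these models $F_Y=F_0$, so the cut points do not depend on $P$. Since $f(y|x)/f_0(y)\in[1/2,3/2]$,

$$\omega\asymp\int\frac{H'^2}{f_0},\qquad\omega^{\mathcal S}\asymp\sum_s\frac{\{H(y_s)-H(y_{s-1})\}^2}{\pi_s}.\tag{12}$$

If $\omega\ge t$, we may shrink $\alpha$ until $\omega=t$. By (12), this changes $\omega^{\mathcal S}/\omega$ by at most a constant factor.

### S4. Proofs of Theorems 2.1 and 2.2

*Proof of Theorem 2.1(i).* Apply Lemma S4 with $k=L-1$ and $P(y)=\prod_{s=1}^{L-1}\{y-F_0^{-1}(\tau_s)\}$. Then $H$ vanishes at every cut point, so $\omega^{\mathcal S}=0$. On the other hand, $\omega\ge(Ck)^{-k}\ge t^{1-\delta+o(1)}\ge t$. ∎

*Proof of "$\ge$" in (2).* Let the interior levels lie in $[1/L,1-1/L]$, and put $a=\log L/(2N)$. By (6), the finite cut points lie in $[-r,r]$, where $r=\sqrt{2\log L}+M$. Fix a small $\eta>0$ and let $k=\lfloor(1-\eta)N\rfloor$. Then every model in Lemma S4 has $\omega\ge t$ for small $t$.

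Suppose $r\le2\sqrt k$. By Cauchy–Schwarz, the bounded slices contribute at most $\int_{-r}^rH'^2/f_0$ to the sum in (12). The two unbounded slices contribute $H^2/F_0$ and $H^2/(1-F_0)$, evaluated at points of $[-r,r]$. Each of $f_0$, $F_0$, and $1-F_0$ is at least $ce^{-y^2/2-C|y|}$. By Lemma S1(b),
$$|H|+|H'|\le\alpha e^{C\sqrt k-y^2/4}[\chi]_r\quad\text{on }[-r,r].$$
Combining these bounds with Lemma S4 gives

$$R(t,\mathcal S)\le\omega^{\mathcal S}/\omega\le e^{C\sqrt k}\,[\chi]_r^2/\|\chi\|_\infty^2.\tag{13}$$

By passing to subsequences, we may assume $a\to a_0\in[0,\infty]$. There are three cases.

- If $a_0\ge1$, then $\Psi(a)\to0$, and $R\le1$ suffices.
- If $a_0=0$, take $P=y^k$. Then $[\chi]_r\le r^k$ and $\|\chi\|_\infty\ge k^{k/2}e^{-k/4}$. So (13) is at most $(Ca)^k$, and $\log(1/R)\ge(1-\eta-o(1))N\Psi(a)$.
- If $0<a_0<1$, choose $\eta$ so small that $a_1=a_0/(1-2\eta)<1$. Eventually $r^2\le4ka_1$. Lemma S1(d) for $a_1$ then gives $\log(1/R)\ge k\Psi(a_1)-o(k)$.

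Letting $\eta\downarrow0$ completes the proof. ∎

*Proof of "$\le$" in (2).* Fix $\eta<\delta/4$, and let $k=\lceil(1+\eta)N\rceil$ and $a=\log L/(2N)$.

First suppose $\log L\le(\log N)^2$, so that $\Psi(a)\sim\log N$. At least $\max(k,L/2)$ levels lie in $[\delta/8,1-\delta/8]$. Among them we can select $k$ with gaps at least $1/(4k)$. By (6), the corresponding cut points lie in a fixed interval and also have gaps at least $1/(4k)$. Lemma S3(a) gives
$$\log(1/R)\le k\log(Ck)=(1+\eta+o(1))N\Psi(a).$$

Now suppose $\log L>(\log N)^2$, and let $r^2=2(1-\eta)\min(\log L,2N)$. By (6), $f_Y\ge L^{-1+\eta/2}$ on $[-r-1,r+1]$ for small $t$. So every slice meeting $[-r,r]$ has length at most $L^{-\eta/2}\le k^{-3}$. Moreover $r^2/(4k)\ge(1-3\eta)\min(a,1)$, and $-v\Psi'(v)=\sqrt{1-v^2}\le1$ on $(0,1)$. Lemma S3(b) gives
$$\log(1/R)\le k\Psi(a)-k\log(1-3\eta)+C\sqrt k .$$
Letting $\eta\downarrow0$ proves (2). ∎

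*Proof of Theorem 2.1(iii).* The first claim follows from "$\ge$" in (2). For the second, choose $\eta$ so small that $r=(2+\eta)\sqrt k$ in Lemma S3(c) has $r^2/2\le(2+\delta/2)N$. By (6), slices meeting $[-r,r]$ have length at most $e^{-\delta N/3}$ for small $t$. Lemma S3(c) gives $R\to1$. ∎

*Proof of Theorem 2.2.* The cut points are $\gamma(z_s)$, where $\gamma=F_Y^{-1}\circ\Phi$ and $|\gamma(z)-z|\le M$. We first show that $c\le\gamma'\le C$.

Let $h=\phi/(1-\Phi)$, and let $h_Y$ be the hazard function of $Y$. Then $\gamma'(z)=h(z)/h_Y(\gamma(z))$. The value $h_Y(y)$ is a weighted average of the values $h(y-G)$, and $h$ is increasing. Hence $h(z-2M)\le h_Y(\gamma(z))\le h(z+2M)$. Since $h(v)\asymp1+|v|$ for $v\ge-2M$, the claim holds for $z\ge0$. Reflection gives it for $z<0$.

For (i), take $\eta=\delta/2$, so that $L-1\ge k$. Keeping every $\lfloor(L-1)/k\rfloor$th cut point leaves at least $k$ points in $[-4\sqrt k,4\sqrt k]$ with gaps at least $c/\sqrt k$. Lemma S3(a) with $r=4\sqrt k$ gives $R\ge e^{-CN}$.

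For (ii), take $\eta=1/10$, so that $(2+\eta)\sqrt k<3\sqrt N-M$ for small $t$. Every bounded slice has length at most $\Delta=C\sqrt N/L$. If $\Delta\le k^{-1/2}$, apply Lemma S3(c). Otherwise $L\le CN$, and the claim is trivial after enlarging the constant. ∎

### S5. Proof of Theorem 2.3

Put $\Lambda=\log(1/t)$.

*Too few slices.* Let $L\le t^{-3/2+\delta}$, $q=t^{1-\delta/2}$, and $r=M/(2\sqrt q)$. Let $G=0$ with probability $1-q$. With probability $q$, draw $G$ by the quantile construction from the density $\{1+u(x)A'(\theta)\}/r$ on $[r,2r]$. Here $A$ is smooth and supported in $(r,2r)$, with $|A'|\le1/2$ and $|A|\le B$.

Then $EG^2\le M^2$ and $|\partial_xG|\le B$, and the law of $Y$ does not depend on $A$. Also (12) holds with $H=(q/r)A*\phi$ and with $f_Y$ in place of $f_0$.

For small $t$ we have $f_Y\le2q/r$ on $[r,2r]$. This interval therefore contains at most $2qL+1=o(r/\Lambda)$ cut points. So it contains $\lfloor r/(10\Lambda)\rfloor$ disjoint intervals of length $3\Lambda$ without cut points. Let $A$ be the sum of translates of one fixed small bump, one at the center of each such interval.

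Near each center, the other bumps change $(A*\phi)'$ by $o(1)$. Each bump thus contributes at least $cq/r$ to $\omega$, and $\omega\ge cq/\Lambda\ge t$. At every cut point $|H|\le Ce^{-\Lambda^2/2}$. Hence $\omega^{\mathcal E_L}\le CL^2e^{-\Lambda^2}=o(t)$.

*Enough slices.* Let $L\ge t^{-3/2-\delta}$, $\eta=\delta/4$, $\Delta=t^\eta$, and $r=t^{-1/2-\eta}$. Call a slice *regular* for $x$ if its length is at most $\Delta$ and $f(y|x)\ge t^3$ somewhere on it. The probability that $Y$ falls in a slice irregular for $X$ is at most
$$P(|Y|>r)+(2r/\Delta+2)/L+2rt^3=O(t^{1+2\eta}).$$
The score $S=E[\varepsilon\,\partial_xG\mid X,Y]$ has bounded moments of every order. By Hölder's inequality, irregular slices contribute $o(t)$ to the expectation of (8).

Wherever $f(y|x)\ge t^4$, splitting at $|y-G|=\Lambda$ gives
$$E[(1+|y-G|)^m\phi(y-G)]\le C_m\Lambda^mf(y|x).$$
At such points $|\partial_y\log f|\le C\Lambda$ and $|S^{(m)}|\le\Lambda^{C_m}$. Consequently, on the $\sqrt\Delta$-neighborhood of a regular slice, $f$ varies by a factor $1+o(1)$ and these bounds hold throughout.

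Fix an integer $m\ge1/\eta$. Taylor's formula and the equivalence of norms on polynomials of degree below $m$ give, for $y$ in a regular slice,
$$S'(y)^2\le C_m\Delta^{-3/2}\int_{y-\sqrt\Delta}^{y+\sqrt\Delta}S^2+\Delta^{m-1}\Lambda^{C_m}.$$
Multiply by $f(y|x)$, integrate over the regular slices, and apply Poincaré's inequality on each of them. Their contribution to (8) is at most $C_m\Delta\,\mathbb F_x+C\Delta^{m+1}\Lambda^{C_m}$. Thus $\omega-\omega^{\mathcal E_L}\le C_m\Delta\omega+o(t)$, uniformly over the class. ∎

### S6. Proof of Theorem 3.1

We use the DKW inequality $P(\sup|F_n-F|>z)\le2e^{-2nz^2}$ for an empirical distribution function $F_n$ (Massart 1990).

*Impossibility.* Under $P_j$, let $(X_j,Y)$ follow a model from Lemma S4, scaled so that $\omega=t$, with $W$ unobserved. Let the other covariates be independent of each other and of this pair. Then C1–C3 hold with $\mathcal A=\{j\}$. Under $P_0$, let all variables be independent, with $Y\sim F_0$.

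Let $K$ be the Kullback–Leibler divergence $\mathrm{KL}(P_j\|P_0)$ for the covariates and slice labels. It does not depend on $j$. For any sliced screen, some $j$ has $P_0(j\in\widehat{\mathcal A})\le d/p$. For that $j$, the data processing inequality gives

$$P_j(j\in\widehat{\mathcal A})\le\frac{K+\log2}{\log(p/d)}.\tag{14}$$

To bound $K$, condition on the labels, on the values $\widehat y_s$, and on which observations attain them. The remaining responses are then independent, each with law $F_0$ restricted to its sample slice. This standard property of order statistics is also used by Lin, Zhao, and Liu (2018). The values of $X_j$ are therefore conditionally independent. In the interior of slice $s$ they have density $f_X(1+\rho_su)$, where
$$\rho_s=\frac{H(\widehat y_s)-H(\widehat y_{s-1})}{F_0(\widehat y_s)-F_0(\widehat y_{s-1})}\in[-\tfrac12,\tfrac12].$$
The divergence of this density from $f_X$ is at most $\rho_s^2$. Each observation at a cut contributes at most $1/4$. Slice $s$ contains at most $2n\pi_s$ observations, so convexity gives
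$$K\le L+2n\sum_s\pi_sE\rho_s^2 .$$

By DKW, $\max_s|F_0(\widehat y_s)-\tau_s|\le n^{-1/2}\log n$ with probability at least $1-1/n$. On this event the denominator of $\rho_s$ is at least $\pi_s/2$. Also $|H(\widehat y_s)-H(y_s)|\le n^{-1/2}\log n$, because $|H'|\le f_0/2$. With (12), we obtain

$$K\le Cn\,\omega^{\mathcal S}+C(\log n)^2\sum_s\pi_s^{-1}+L+1\le Cn\,\omega^{\mathcal S}+n^{o(1)}.\tag{15}$$

For part (i), use the example with $\omega^{\mathcal S}=0$. For part (ii), the examples in (13) give $\omega^{\mathcal S}\le n^{-(2-\lambda)\kappa+o(1)}$, as in (3). Under the stated conditions, (14) tends to zero in both cases.

For rules that see the unsliced responses, use Lemma S4 with $P(y)=y$, scaled so that $\omega=t$. The divergence for the full data is at most $n\int H'^2/f_0\le Cn^{1-\kappa}$. So (14) tends to zero when $\kappa+\xi>1$.

*Possibility.* By (3) and Theorem 2.2(i), in each of the stated cases there is $\kappa'<1-\xi$ such that $\omega_j^{\mathcal S}\ge n^{-\kappa'}$ for all $j\in\mathcal A$ and large $n$. In the spirit of Mai and Zou (2015), keep the $d$ covariates with the largest values of
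$$\widehat T_j=\max_s\sup_x\Big|\frac1n\sum_{i=1}^n1\{X_{ij}\le x\}\big(1\{Y_i\le\widehat y_s\}-\tau_s\big)\Big| .$$
This is a sliced screen. With $g_s(x)=F_j(y_s|x)-\tau_s$, the population version of the statistic is
$$T_j=\max_s\sup_x\Big|\int_0^xg_sf_X\Big|\le1 ,$$
which is zero for $j\notin\mathcal A$.

Replacing $\widehat y_s$ by $y_s$ changes $|\lceil n\tau_s\rceil-\#\{i:Y_i\le y_s\}|$ indicators. Apply DKW to $Y$, to each $X_j$, and to the variables equal to $X_j$ on $\{Y\le y_s\}$ and to $2$ elsewhere. A union bound shows that, with probability tending to one uniformly,

$$\max_j|\widehat T_j-T_j|\le C\sqrt{\log(pLn)/n}=n^{-(1-\xi)/2+o(1)}.\tag{16}$$

It remains to bound $T_j$ from below for $j\in\mathcal A$. It is positive, since $\omega_j^{\mathcal S}>0$. Fix $m\ge2$ and put $v=T_j^{1/(m+1)}$. Given $x$, take a subinterval of $[0,1]$ of length $v$ containing $x$, and divide it into $2m$ equal pieces. The integral of $g_sf_X$ over any piece is at most $2T_j$ in absolute value. So each piece contains a point where $|g_s|\le C_mT_j/v$.

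Choose such points in alternate pieces. By C2, the Taylor polynomial of $g_s$ at $x$ of degree $m-1$ is at most $C_m(T_j/v+v^m)$ in absolute value at these $m$ points. Lagrange interpolation gives
$$|g_s'(x)|\le C_m(T_j/v^2+v^{m-1})\le C_mT_j^{(m-1)/(m+1)}.$$

Since $\min_s\pi_s=n^{-o(1)}$, all finite cut points are $o(\sqrt{\log n})$. By (6), slice $s$ contains an interval of length $\pi_s$ adjacent to a cut point, and $f(y|x)\ge n^{-o(1)}$ on that interval. Hence $\pi_s(x)\ge n^{-o(1)}$ uniformly. As $L=n^{o(1)}$, we conclude that
$$n^{-\kappa'}\le\omega_j^{\mathcal S}\le n^{o(1)}\,T_j^{2(m-1)/(m+1)}.$$
Choose $m$ with $\kappa'(m+1)/(m-1)<1-\xi$. Then $\min_{j\in\mathcal A}T_j$ is of larger order than the error in (16). With probability tending to one, every active covariate outranks every inactive one. Since $|\mathcal A|\le d$, all active covariates are kept. ∎

## References

Beauchard, K., Jaming, P., and Pravda-Starov, K. (2018), "Spectral Estimates for Finite Combinations of Hermite Functions and Null-Controllability of Hypoelliptic Quadratic Equations," arXiv no. 1804.04895.

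Fan, J., and Lv, J. (2008), "Sure Independence Screening for Ultrahigh Dimensional Feature Space," *Journal of the Royal Statistical Society*, Series B, 70, 849–911.

Hsing, T., and Carroll, R. J. (1992), "An Asymptotic Theory for Sliced Inverse Regression," *The Annals of Statistics*, 20, 1040–1061.

Huang, D., Tian, S., and Lin, Q. (2023), "On the Structural Dimension of Sliced Inverse Regression," arXiv no. 2305.04340.

Jung, J., and Gao, C. (2026), "Sharp Inequalities Between Total Variation and Hellinger Distances for Gaussian Mixtures," arXiv no. 2602.03202.

Li, Y., and Zhu, L.-X. (2007), "Asymptotics for Sliced Average Variance Estimation," *The Annals of Statistics*, 35, 41–69.

Lin, Q., Zhao, Z., and Liu, J. S. (2018), "On Consistency and Sparsity for Sliced Inverse Regression in High Dimensions," *The Annals of Statistics*, 46, 580–610.

Mai, Q., and Zou, H. (2015), "The Fused Kolmogorov Filter: A Nonparametric Model-Free Screening Method," *The Annals of Statistics*, 43, 1471–1497.

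Massart, P. (1990), "The Tight Constant in the Dvoretzky–Kiefer–Wolfowitz Inequality," *The Annals of Probability*, 18, 1269–1283.

Nandy, D., Chiaromonte, F., and Li, R. (2022), "Covariate Information Number for Feature Screening in Ultrahigh-Dimensional Supervised Problems," *Journal of the American Statistical Association*, 117, 1516–1529.

Pötzelberger, K., and Felsenstein, K. (1993), "On the Fisher Information of Discretized Data," *Journal of Statistical Computation and Simulation*, 46, 125–144.

Saff, E. B., and Totik, V. (1997), *Logarithmic Potentials With External Fields*, Berlin: Springer.
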